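# Fixed-size Sine Networks are not Universal Approximators: an O-minimal Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** With suitable activation functions, a feed-forward network of fixed size approximates every continuous function to any accuracy. Yarotsky proved this for the pair {sin, arcsin} and asked whether the sine alone is enough. We prove that it is not, whatever the depth and the magnitude of the weights. The answer remains negative if the sine is combined with exponentials, logarithms and arbitrary semialgebraic operations, and if only convergence in measure is required. A continuous limit of such networks is analytic on a dense open set, where it is locally computed exactly by a network of the same kind. In particular, no fixed architecture approximates the arctangent.

## 1. Introduction

In the classical Universal Approximation Theorem [7], the network grows as the error decreases. Maiorov and Pinkus [14] showed that this growth can be avoided: for a specially built activation function, one architecture approximates every continuous function on a cube. Yarotsky [18] called a family of activations with this property *superexpressive*, and proved that {sin, arcsin} is superexpressive. He also proved that piecewise Pfaffian activations, such as ReLU, the sigmoid and softplus, are not. That proof bounds the number of zeros of a network, so it does not apply to the sine. Whether the sine alone is superexpressive was left open in [18, Section 4]. The question concerns an activation that is used in practice, for instance in implicit neural representations [17].

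Further fixed-size constructions are given in [5, 13, 21], and a related density theorem for elementary functions goes back to [12]. The explicit constructions typically use an inverse trigonometric function, a triangle wave or a step function with infinitely many jumps. Networks that combine the sine with ReLU, or with ReLU and the exponential, achieve very fast approximation rates [11, 20], but their size still depends on the error.

The closest negative results that we know are in [19]. There, networks with at most one layer of transcendental activations are shown to fail already on finite sets. Some particular two-hidden-layer families are shown to fit every finite set without being dense. Thus a general negative answer cannot come from zero counting or from finite samples.

In this paper, we answer Yarotsky's question for all architectures. We allow the sine to be mixed freely with exp, log and semialgebraic operations. This covers ReLU, the sigmoid, tanh, softplus, ELU, SiLU, Gaussians, products, quotients, normalization layers and softmax attention. The result is sharp in the sense that adding arcsin makes the class universal.

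The proof rests on two observations. Firstly, along any sequence of weights, the fast oscillations of a network can be organized into finitely many phases that are jointly equidistributed. The output can therefore converge only if it forgets these phases. Secondly, this organization could fail only if the network were able to recover a phase from its sine and cosine. We show that this is impossible, even in the limit.

Several ingredients have precedents. Equidistribution of tame phases appears in [4, 6], without nested oscillations. Ax's theorem was used in [3] to separate the real exponential from the sine, and Proposition 2 below is in the spirit of Risch's structure theorem [15]. Iterated logarithmic derivatives are a standard tool for Hardy fields [16].

Section 2 collects the definitions and the published results that we use. Section 3 studies limits of networks without fast oscillations, and Section 4 shows that these limits cannot recover a phase. Section 5 organizes the phases of an arbitrary network. The main theorem is proved in Section 6. An example and conclusions follow in Sections 7 and 8.

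## 2. Background

### 2.1. Feed-forward Networks

**Definition 1.** A *gate* is one of the following functions:

- a semialgebraic function $\mathbb R^s\to\mathbb R$, not necessarily continuous;
- $\exp$;
- $\log$, extended by $0$ on $(-\infty,0]$;
- $\sin$.

An *architecture* is a finite directed acyclic graph. Its sources hold inputs $x$ and real parameters $p$, and every other node applies a fixed gate to earlier nodes. The value of the output node is denoted by $\mathcal N(x,p)$. For fixed $p$, the function $\mathcal N(\cdot,p)$ is a *realization*.

A weighted sum with trainable weights is a polynomial gate, so ordinary networks are included. Skip connections and shared weights are allowed, and the parameters are not bounded.

**Definition 2.** An architecture with $d$ inputs is *universal* if every $f\in C([0,1]^d)$ is a uniform limit of its realizations.

**Theorem 1** ([18, Theorem 3]). *For every $d$ there is a universal architecture made of weighted sums and the activations $\sin$ and $\arcsin$.*

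We use the following property of a semialgebraic gate $g$. There is a finite list of real polynomials $Q(y,T)$ such that, for every $y$, one of them satisfies
$$Q(y,g(y))=0,\qquad \partial_TQ(y,g(y))\ne0. \tag{1}$$
Indeed, describe the graph of $g$ by sign conditions on finitely many polynomials. One of them vanishes at $(y,g(y))$ without vanishing identically in $T$, since otherwise the graph would contain a vertical interval. A suitable $T$-derivative of it satisfies (1).

### 2.2. O-minimality, Transseries and Ax's Theorem

*Definable* means definable, with real parameters, in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Semialgebraic functions, $\exp$ and $\log$ are definable. So is $\sin_B=\sin\cdot\mathbf 1_{[-B,B]}$ for each $B\in\mathbb N$. An architecture is *restricted* if its sine gates are replaced by gates $\sin_B$. Its output is then definable jointly in $x$ and $p$.

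**Theorem 2** (Analytic cell decomposition, [10]). *Given finitely many definable sets and functions on $\mathbb R^n$, there is a cylindrical decomposition of $\mathbb R^n$ into finitely many analytic cells, compatible with the sets, on each of which the functions are analytic.*

In particular, a definable subset of $\mathbb R^n$ with empty interior has closure of dimension less than $n$.

**Theorem 3** (Hausdorff limits, [8]). *A Hausdorff limit of compact sets from a definable family is definable. If the sets have dimension at most $k$, so does the limit.*

We also need the field $\mathbb T$ of logarithmic-exponential transseries.

**Theorem 4** ([9]; see also [1, Appendix A]). *There are an ordered multiplicative group $\mathfrak M$ and a subfield $\mathbb T$ of the Hahn field $\mathbb R((\mathfrak M))$, containing $\mathbb R$ and $\mathfrak M$, with the following properties.*

1. *Every $t\in\mathbb T$ has countable support. It splits in $\mathbb T$ as $t=t_\infty+t_0+\varepsilon$, where $t_\infty$ consists of the terms with monomials greater than $1$, $t_0$ is real, and $\varepsilon$ is infinitesimal.*
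2. *$\mathbb T$ is a proper elementary extension of $\mathbb R_{\mathrm{an},\exp}$, in which restricted analytic functions are evaluated by their Taylor series.*
3. *$\exp(t_\infty)\in\mathfrak M$ for every $t\in\mathbb T$.*

Recall that a Hahn field $K((G))$ is real closed when $K$ is real closed and $G$ is divisible.

**Theorem 5** (Ax [2, Theorem 3]). *Let $D$ be a derivation on a field of characteristic zero, with field of constants $\mathcal C$. Let $n\ge1$, and suppose that $w_j\neq0$ and $Dw_j=w_jDy_j$ for $j=1,\dots,n$. If $y_1,\dots,y_n$ are $\mathbb Q$-linearly independent modulo $\mathcal C$, then*
$$\operatorname{trdeg}_{\mathcal C}\mathcal C(y_1,\dots,y_n,w_1,\dots,w_n)\ge n+1 .$$

## 3. Restricted Networks and their Limits

Fix a non-principal ultrafilter on $\mathbb N$. Sequences are indexed by $\nu$. Limits and the words "almost all $\nu$" refer to this ultrafilter. We identify sequences that agree for almost all $\nu$, and we usually omit the index.

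A *box* is a product $U=I_0\times\dots\times I_r$ of nonempty bounded open intervals. We write $\partial_j=\partial/\partial z_j$ and
$$\kappa(z)=(z_0,\cos z_1,\sin z_1,\dots,\cos z_r,\sin z_r).$$

**Definition 3.** A sequence of functions $P=(P_\nu)$ on $U$ is *tame* if $P_\nu(z)=E(\kappa(z),p_\nu)$ for one restricted architecture $E$ and some parameters $p_\nu$.

The variables $z_1,\dots,z_r$ enter only through their sines and cosines. Tame sequences are closed under semialgebraic gates, $\exp$, $\log$ and fixing the value of a variable. The sine and cosine of a uniformly bounded tame sequence are tame.

**Lemma 1.** *Let $P$ be tame on $U$. There is a box $V\subset U$ on which the following hold.*

1. *All nodes computing $P_\nu$ are analytic for almost all $\nu$. Moreover, $P$ lies in a finitely generated $\mathbb R$-algebra of analytic tame sequences that is closed under every $\partial_j$.*
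2. *Either $P=0$, or $P_\nu$ has no zero for almost all $\nu$.*
3. *Either $|P|\to\infty$ uniformly, or $P\to h$ in $C^1$. In the second case, $h$ is definable and analytic, it is bounded together with its first derivatives, and it is either zero or bounded away from zero.*

*Proof.* Apply Theorem 2 in the variables $(p,z)$, so that on each cell all nodes are analytic and each gate is in a fixed case. The case records the sign of the argument of a logarithm, whether the argument of $\sin_B$ lies in $[-B,B]$, and a polynomial satisfying (1) for a semialgebraic gate. We also fix the sign of the output.

Let $Z_p$ be the union of the non-open fibres over $p$ of these cells. By Theorem 3, the Hausdorff limit of the sets $\overline{Z_{p_\nu}\cap U}$ is nowhere dense. Hence some box avoids $Z_{p_\nu}$ for almost all $\nu$. Being connected, it lies in the fibre of one cell, which is the same for almost all $\nu$. This gives analyticity and assertion 2.

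As generators of the algebra, take:

- the entries of $\kappa$, the parameters and the node values;
- $\cos u$ for each gate $\sin_B u$ with $|u|\le B$;
- $1/u$ for each gate $\log u$ with $u>0$;
- $1/\partial_TQ$ for each semialgebraic gate.

The chain rule and implicit differentiation of (1) show that this algebra is closed under every $\partial_j$.

For assertion 3, put $g_\nu=P_\nu/\sqrt{1+P_\nu^2}$. Over a closed sub-box, the graphs of $g_\nu$ have a definable Hausdorff limit of dimension at most $r+1$. By Theorem 2, over a smaller closed box this limit is a finite union of disjoint graphs of analytic functions. Over a still smaller box, the graph of $g_\nu$ is connected, so it approaches just one of them. Thus $g_\nu\to g$ uniformly, with $g$ definable and analytic.

Shrink the box so that $g\equiv\pm1$, or $g\equiv0$, or $0<\inf|g|\le\sup|g|<1$. This gives the alternatives of assertion 3 for uniform convergence. Now apply the same argument to each $\partial_jP$. If $P$ is bounded, the mean value theorem excludes $|\partial_jP|\to\infty$. So the convergence is in $C^1$. ∎

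Below, *shrinking* means passing to a smaller box on which Lemma 1 holds for the finitely many sequences under discussion. Each proof shrinks the box only finitely many times.

For $Q$ without zeros, write $P\preceq Q$ if $P/Q$ is uniformly bounded, and $P\prec Q$ if $P/Q\to0$ uniformly. Write $P\asymp Q$ if $P\preceq Q\preceq P$. After shrinking, either $P\preceq Q$ or $Q\prec P$, and
$$P\preceq1\ \Rightarrow\ \partial_jP\preceq1,\qquad P\prec1\ \Rightarrow\ \partial_jP\prec1. \tag{2}$$

Definability of the limit $h$ is not enough for our purposes, because arcsin is definable. The next result gives the additional information that we need.

**Proposition 1.** *Suppose that a tame sequence converges uniformly on a box $V$ to a definable function $h$. Then, on a smaller box, $h(z)=E'(\kappa(z),p')$ for a restricted architecture $E'$ and fixed real parameters $p'$.*

*Proof.* Let the sequence be $E(\kappa(z),p_\nu)$. The first-order sentence
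$$\forall\eta>0\ \exists p\ \forall z\in V:\quad |E(\kappa(z),p)-h(z)|<\eta$$
holds in $\mathbb R$, and hence in $\mathbb T$. Take $\eta$ infinitesimal. We obtain a tuple $p$ in $\mathbb T$ such that, for every real $z\in V$, the number $h(z)$ is the constant coefficient of $E(\kappa(z),p)$.

For $t\in\mathbb T$, let $\operatorname{co}(t)$ consist of the coefficients of $t$, those of $\log\mathfrak m$ for all $\mathfrak m$ in the support of $t$, and so on through all finite iterations. This set is countable. Choose a countable set $C\subset\mathbb R$ containing $\operatorname{co}(t)$ for every entry $t$ of $p$. Let it also contain the coefficients of the polynomials (1) for the gates of $E$.

Consider the restricted architectures whose semialgebraic gates are defined over $\mathbb Q$, together with a choice of parameters in $C$. There are countably many of these. For real $z\in V$, let $K$ be the set of their values at $\kappa(z)$. It is a real closed field that contains $C$ and the entries of $\kappa(z)$. It is closed under $\exp$, $\log$, $\sin$ and $\cos$. Put
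$$\mathfrak M_K=\{\mathfrak m\in\mathfrak M:\operatorname{co}(\log\mathfrak m)\subset K\},\qquad
\mathbb T_K=\{t\in\mathbb T:\operatorname{co}(t)\subset K\}.$$
The elements of $\mathbb T_K$ are the transseries with coefficients in $K$ and support in $\mathfrak M_K$. So $\mathbb T_K$ is a $K$-vector space, and therefore $\mathfrak M_K$ is a divisible group. It follows that $\mathbb T_K=\mathbb T\cap K((\mathfrak M_K))$ is a real closed field. By (1), it is closed under the semialgebraic gates of $E$.

It is also closed under the other gates. For $\exp$ and $\log$, use
$$\exp(t_\infty+t_0+\varepsilon)=\exp(t_\infty)\,e^{t_0}\sum_{n\ge0}\frac{\varepsilon^n}{n!},\qquad
\log\big(c\,\mathfrak m(1+\varepsilon)\big)=\log c+\log\mathfrak m-\sum_{n\ge1}\frac{(-\varepsilon)^n}{n}.$$
For $\sin_B$, use the Taylor series of the sine at $t_0$. Hence $E(\kappa(z),p)\in\mathbb T_K$, and so $h(z)\in K$.

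We have shown that $V$ is covered by countably many definable sets of the form $\{z:h(z)=E'(\kappa(z),p')\}$. By Baire's theorem, one of them is somewhere dense. Being definable, it contains a box. ∎

## 4. A Liouville-type Theorem

In this section, we show that a restricted network in the sines and cosines of some angles cannot compute the time along an irrational linear flow. Nor can it compute a non-constant invariant of that flow. We write $\mathrm i=\sqrt{-1}$.

**Proposition 2.** *Let $a_1,\dots,a_q\in\mathbb R$ be $\mathbb Q$-linearly independent, and let $D=\sum_ja_j\partial_j$. Let $h$ be an analytic function on a box in $\mathbb R^q$ that is a realization of a restricted architecture with inputs $\cos z_1,\sin z_1,\dots,\cos z_q,\sin z_q$. If*
$$Dh+\beta h+\sigma=0$$
*for real constants $\beta$ and $\sigma$, then $h$ is constant.*

*Proof.* If $\beta\ne0$ and $h$ is not constant, replace $h$ by $\log|h+\sigma/\beta|$ on a smaller box. So it suffices to treat the case where $Dh$ is constant. By Lemma 1, we may assume that all nodes are analytic and that each gate is in a fixed case.

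Let $\mathcal M$ be the fraction field of the ring of complex-valued analytic functions on the box, and let $\mathcal C$ be the kernel of $D$ in $\mathcal M$. Algebraic closures below are taken inside $\mathcal M$. Let $F_0$ be the algebraic closure of $\mathbb C(e^{\mathrm iz_1},\dots,e^{\mathrm iz_q})$.

Going through the gates in order, we obtain fields $F_0\subset\dots\subset F_N$ with $h\in F_N$. Semialgebraic gates require no extension, by (1). Each $F_k$ is the algebraic closure of $F_{k-1}(y_k,w_k)$, where $w_k=e^{y_k}$ and one of the following holds:

- *Exponential step:* $y_k\in F_{k-1}$ is real-valued or purely imaginary, and $w_k\notin F_{k-1}$.
- *Logarithmic step:* $w_k\in F_{k-1}$, and $y_k\notin F_{k-1}$ is real-valued.

In particular, $\operatorname{trdeg}_{\mathbb C}F_k=q+k$. We prove two statements by induction on $k$.

- $(A_k)$: The functions $\mathrm iz_1,\dots,\mathrm iz_q,y_1,\dots,y_k$ are $\mathbb Q$-linearly independent modulo $\mathcal C$.
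- $(B_k)$: If $g\in F_k$ and $Dg\in\mathbb C$, then $g\in\mathbb C$.

Statement $(A_0)$ is the hypothesis on the $a_j$.

*$(A_k)$ implies $(B_k)$.* Put $\tau=z_1/a_1$, so that $D\tau=1$. Suppose that $g\in F_k\setminus\mathbb C$ and $Dg\in\mathbb C$. Then $g$ and all the $z_j$ lie in $\mathcal C(\tau)$. Since $g$ extends to a transcendence basis of $F_k$ over $\mathbb C$, the compositum $\mathcal C(\tau)F_k$ has transcendence degree at most $q+k$ over $\mathcal C$. It contains the $q+k$ pairs $(\mathrm iz_j,e^{\mathrm iz_j})$ and $(y_l,w_l)$. This contradicts Theorem 5.

*$(A_{k-1})$ and $(B_{k-1})$ imply $(A_k)$.* Otherwise there are integers $n_j$ and $r_l$, with $r_k\ne0$, such that
$$Y=\mathrm i\sum_jn_jz_j+\sum_{l\le k}r_ly_l$$
satisfies $DY=0$.

In an exponential step, $\sum_lr_ly_l$ lies in $F_{k-1}$ and has constant $D$-derivative. So it is constant. Then $\prod_lw_l^{r_l}$ is constant, which forces $w_k\in F_{k-1}$, a contradiction.

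In a logarithmic step, take real parts. Let $R$ be the set of indices $l\le k$ for which $y_l$ is real-valued. Then $k\in R$ and $D\sum_{l\in R}r_ly_l=0$. The function $\prod_{l\in R}w_l^{r_l}$ lies in $F_{k-1}$ and is killed by $D$, so it is constant. Hence $\sum_{l\in R}r_ly_l$ is constant. This forces $y_k\in F_{k-1}$, again a contradiction.

Statement $(B_N)$ proves the proposition. ∎

## 5. Feed-forward Networks and Phase Charts

We now allow unrestricted sines. The idea is to give each independent fast oscillation a variable of its own.

**Definition 4.** A *chart* consists of a box $U=I_0\times\dots\times I_r$, with $|I_j|<2\pi$ for $j\ge1$, and of analytic tame sequences $\theta_1,\dots,\theta_r$ (the *phases*) and $\omega_0=1,\omega_1,\dots,\omega_r$ (the *speeds*). The speeds have no zeros. The indices are partitioned into *levels* $J_0=\{0\},J_1,\dots,J_s$, and one speed $\lambda_l$ is selected in each level. With $X=\sum_{j=0}^r\omega_j\partial_j$, we require the following for every $l\ge1$.

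- (C1) $X\theta_j=\omega_j$ for $j\in J_l$.
- (C2) For $j\in J_l$, the sequences $\theta_j$ and $\omega_j$ depend only on variables of lower levels.
- (C3) For $j\in J_l$, the ratio $\omega_j/\lambda_l$ converges in $C^1$ to a bounded analytic function $a_j$ that is bounded away from zero. For $j$ in a lower level, $\omega_j/\lambda_l\to0$ in $C^1$.
- (C4) The functions $a_j$, $j\in J_l$, are $\mathbb Q$-linearly independent.

The *trace* of the chart is
$$\Gamma_\nu=\{z\in U:\ z_j\equiv\theta_{j,\nu}(z)\pmod{2\pi}\text{ for all }j\ge1\}.$$

A chart remains a chart after shrinking. By (C2), the congruences can be solved one level at a time. So $\Gamma_\nu$ is parametrized by $x=z_0$, through an analytic map $\gamma_\nu$ defined on an open set $O_\nu\subset I_0$. By (C1) and induction on the levels,
$$\frac{d}{dx}\,G(\gamma_\nu(x))=(XG)(\gamma_\nu(x)) \tag{3}$$
for every smooth function $G$.

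**Lemma 2.** *For every continuous function $\chi$ with compact support in $U$,*
$$\lim\int_{O_\nu}\chi(\gamma_\nu(x))\,dx=(2\pi)^{-r}\int_U\chi .$$

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Write $J=J_s$, $\lambda=\lambda_s$ and $z=(z',z_J)$. The lower levels form a chart, whose trace is parametrized by $\gamma'_\nu$.

Extend $\chi$ periodically in $z_J$. By uniform approximation, it suffices to treat the functions $\psi(z')e^{\mathrm i\,n\cdot z_J}$, with $\psi$ smooth and compactly supported and $n\in\mathbb Z^J$. For $n=0$, the induction hypothesis applies. For $n\ne0$, we must show that
$$\int\psi(\gamma'_\nu(x))\,e^{\mathrm i\,n\cdot\theta_J(\gamma'_\nu(x))}\,dx\to0. \tag{4}$$

By (C4), the analytic function $n\cdot a_J$ vanishes only on a relatively closed null set. By the induction hypothesis, the part of $\psi$ near this set makes an arbitrarily small contribution. So we may assume that $n\cdot a_J$ has no zero on the support of $\psi$.

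Put $\Omega=n\cdot\omega_J$. The function $\psi\circ\gamma'_\nu$ has compact support in the domain of $\gamma'_\nu$. Using (3) and integrating by parts, we bound the integral in (4) by $|I_0|\sup|X(\psi/\Omega)|$. Since $\partial_j\omega_j=0$,
$$X(\psi/\Omega)=\sum_{j\notin J}\partial_j\!\left(\psi\,\frac{\omega_j/\lambda}{\Omega/\lambda}\right).$$
This tends to zero uniformly by (C3). ∎

The next result is the main step. It says that a quantity which depends strongly on a phase must move much faster than that phase.

**Proposition 3.** *Consider a chart and a level $l\ge1$. Let $P$ be tame and depend only on variables of levels at most $l$. If $XP\preceq\lambda_l$, then after shrinking $\partial_jP\preceq1$ for all $j\in J_l$.*

*Proof.* Write $J=J_l$ and $\lambda=\lambda_l$. All sequences in this proof depend only on levels at most $l$. By (C2), $\lambda$ does not depend on $z_J$, and on these sequences $X$ commutes with $\partial_j$ for $j\in J$.

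Call a pair $(P,m)$ *resonant* if $m=\partial_jP$ for some $j\in J$ and
$$1\prec m,\qquad \partial_iP\preceq m\ \text{ for all } i\in J,\qquad XP\prec\lambda m.$$
If the proposition fails, there is a resonant pair on some box. We show that this is impossible.

*Step 1. If $(P,m)$ is resonant, then after shrinking $1\prec\partial_im/m$ for some $i\in J$.*

Suppose instead that $\partial_im/m\preceq1$ for all $i\in J$. Let $P^\circ$ and $m^\circ$ be obtained from $P$ and $m$ by fixing $z_J$ at a value in the box. The mean value theorem applied to $\log|m|$ gives $m\asymp m^\circ$. Applied to $P$, it then shows that
$$H=(P-P^\circ)/m^\circ$$
is bounded. After shrinking, $H\to h$ in $C^1$, and $h$ has the form given by Proposition 1. Since $\partial_jH=m/m^\circ$, the derivative $\partial_jh$ has no zero.

Dividing $XP$ by $\lambda m^\circ$ gives
$$\frac{XH}{\lambda}+\beta_\nu H+\sigma_\nu\to0,\qquad\text{where }\ \beta_\nu=\frac{Xm^\circ}{\lambda m^\circ},\quad\sigma_\nu=\frac{XP^\circ}{\lambda m^\circ}. \tag{5}$$
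Here $\beta_\nu$ and $\sigma_\nu$ do not depend on $z_J$. By (C3), $XH/\lambda\to Dh$, where $D=\sum_{i\in J}a_i\partial_i$.

Fix the variables of lower levels at a point where the numbers $a_i$ are $\mathbb Q$-linearly independent. By (C4) and analyticity, almost every point has this property. Now $\beta_\nu$ and $\sigma_\nu$ are real numbers. Evaluating (5) at two points where $h$ takes different values shows that they have finite limits $\beta$ and $\sigma$. Hence $Dh+\beta h+\sigma=0$. As $h$ is not constant in $z_J$, this contradicts Proposition 2.

*Step 2. Every resonant pair produces another one.*

After shrinking, choose $m'$ to be $\preceq$-maximal among the sequences $\partial_im/m$, $i\in J$. By Step 1, $1\prec m'$. Write $XP=\varepsilon\lambda m$ with $\varepsilon\prec1$, and apply $\partial_j$. Using (2), we get
$$X\log|m|=\frac{\partial_j(XP)}{m}=\lambda\Big(\partial_j\varepsilon+\varepsilon\,\frac{\partial_jm}{m}\Big)\prec\lambda m'.$$
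So $(\log|m|,m')$ is resonant. Moreover, (2) applied to $1/m$ gives $\partial_im/m^2\prec1$, and therefore $m'\prec m$.

*Step 3. This process cannot continue.*

By Lemma 1, the initial $P$ lies in an algebra $A$ of analytic sequences that is closed under derivatives and has, say, $N$ generators over $\mathbb R$. This algebra is an integral domain, since the box is connected and we work modulo an ultrafilter. Applying Step 2 repeatedly, we obtain
$$m_0\succ m_1\succ\dots\succ m_{N+1}\succ1$$
in the fraction field of $A$, where $m_{k+1}$ is maximal among the $\partial_im_k/m_k$, $i\in J$.

The elements $m_0,\dots,m_N$ satisfy a nonzero polynomial relation over $\mathbb R$. After shrinking, any two of its monomials are comparable. No single monomial can dominate all the others, because the relation sums to zero. Hence
$$W=\prod_{k=0}^Nm_k^{n_k}\asymp1$$
for some integers $n_k$, not all zero.

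Let $k$ be the least index with $n_k\ne0$, and choose $i\in J$ with $\partial_im_k/m_k=m_{k+1}$. Then
$$\frac{\partial_iW}{W}=n_km_{k+1}+\sum_{t>k}n_t\frac{\partial_im_t}{m_t}.$$
Each term of the last sum is $\preceq m_{t+1}\prec m_{k+1}$. So $\partial_iW/W\succ1$, which contradicts (2). ∎

**Definition 5.** Let $F=(F_\nu)$ be a sequence of functions on an interval containing $I_0$. A chart *carries* $F$ if there is a tame sequence $P$ such that, for almost all $\nu$,
$$F_\nu(z_0)=P_\nu(z)\qquad\text{for all }z\in\Gamma_\nu .$$

**Proposition 4.** *Suppose that a chart carries finitely many sequences, one of which is $G$. Then some chart carries all of them and also $\sin G$.*

*Proof.* Let the tame sequence $u$ represent $G$. For $l=s,s-1,\dots,0$, we maintain a decomposition into tame sequences
$$u=v+\sum_{j=1}^rq_j\theta_j+\rho,\qquad q_j\in\mathbb Q,\quad\rho\preceq1. \tag{6}$$
At stage $l$, the sequence $v$ depends only on levels at most $l$, and $Xv\prec\lambda_{l+1}$ if $l<s$. We start with $l=s$ and $v=u$. After shrinking, there are three cases.

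*Case 1: $\lambda_l\prec Xv$.* We stop. The sequence $v$ will be a new phase, forming a new level immediately above $J_l$.

*Case 2: $Xv\preceq\lambda_l$ and $l=0$.* Then $v$ is a sequence of constants plus a bounded sequence. We reduce the constants modulo $2\pi$ and absorb $v$ into $\rho$. We stop, with no new phase. Equation (6) now holds modulo $2\pi$, with $v=0$.

*Case 3: $Xv\preceq\lambda_l$ and $l\ge1$.* By Proposition 3, $\partial_jv\preceq1$ for $j\in J_l$. Let $v^\circ$ be obtained by fixing $z_{J_l}$. Then $v-v^\circ\preceq1$, so $X(v-v^\circ)\preceq\lambda_l$ by (2). We absorb $v-v^\circ$ into $\rho$ and replace $v$ by $v^\circ$. Now $v$ depends only on levels below $l$, and after shrinking $Xv/\lambda_l$ converges in $C^1$ to a function $a$.

- If $a$ is not in the $\mathbb Q$-span of the $a_j$, $j\in J_l$, we stop. The sequence $v$ will be a new phase in level $J_l$.
- Otherwise, $a=\sum_{j\in J_l}c_ja_j$ with $c_j\in\mathbb Q$. We replace $v$ by $v-\sum_jc_j\theta_j$ and adjust the $q_j$. The new $v$ depends only on levels below $l$ and satisfies $Xv\prec\lambda_l$. We pass to stage $l-1$.

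When the procedure stops, let $k$ be a common denominator of the $q_j$. Pull everything back by
$$\Pi(z)=(z_0,kz_1,\dots,kz_r),$$
and take $(\theta_j\circ\Pi)/k$ and $(\omega_j\circ\Pi)/k$, $j\ge1$, as phases and speeds. Tameness is preserved, because $\cos kz_j$ and $\sin kz_j$ are polynomials in $\cos z_j$ and $\sin z_j$. The new vector field $X'$ satisfies $X'(P\circ\Pi)=(XP)\circ\Pi$. Hence we again have a chart, and the stopping condition on $v$ is preserved. The map $\Pi$ sends the new trace into the old one, so the same sequences are carried. We may therefore assume that the $q_j$ are integers.

If there is a new phase, add a variable $z_{r+1}\in(0,1)$ with phase $v$ and speed $Xv$. After shrinking, the stopping condition gives (C1)–(C4). The new trace projects into the old one, and on it
$$\sin u=\sin\Big(z_{r+1}+\sum_{j=1}^rq_jz_j+\rho\Big).$$
If there is no new phase, omit $z_{r+1}$. In both cases the right-hand side is a polynomial in $\cos\rho$, $\sin\rho$ and the sines and cosines of the angular variables. Since $\rho$ is bounded, it is tame. ∎

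## 6. Failure of Universal Approximation

We can now describe the continuous limits of an arbitrary architecture.

**Theorem 6.** *Let $\mathcal N$ be an architecture with one input, as in Definition 1. Suppose that realizations $\mathcal N(\cdot,p_\nu)$ converge in measure on a compact interval $I$ to a continuous function $f$. Then every open subinterval of $I$ contains an open interval on which $f$ is analytic and equals a realization of some restricted architecture.*

*Proof.* Take the given subinterval as a chart with $r=0$. It carries the input and the parameters. Go through the remaining nodes in order. A gate other than the sine, applied to carried sequences, gives a carried sequence. For a sine gate, use Proposition 4. We end with a chart and a tame sequence $P$ such that
$$\mathcal N(x,p_\nu)=P_\nu(\gamma_\nu(x))\qquad(x\in O_\nu).$$
After shrinking, either $|P|\to\infty$ or $P\to h$ uniformly, as in Lemma 1.

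Let $V$ be any sub-box and let $\eta>0$. By Lemma 2, the measure of $\{x:\gamma_\nu(x)\in V\}$ has a positive limit. By convergence in measure, for almost all $\nu$ there is therefore a point $z\in V$ with $|P_\nu(z)-f(z_0)|<\eta$.

This excludes $|P|\to\infty$. Since $V$ and $\eta$ are arbitrary, and $h$ and $f$ are continuous, it also gives
$$h(z)=f(z_0)$$
throughout the box. Apply Proposition 1 to $h$, and then fix $z_1,\dots,z_r$. ∎

**Corollary 1.** *For every $d\ge1$ and every architecture $\mathcal N$ with $d$ inputs, there is $\varepsilon>0$ such that, for all parameters $p$,*
$$\operatorname{meas}\big\{x\in[0,1]^d:\ |\mathcal N(x,p)-\arctan x_1|>\varepsilon\big\}>\varepsilon .$$
*Hence no architecture is universal, and the same failure occurs in every $L^q$ norm. In particular, the sine is not superexpressive. Neither is any family of activations built from the gates of Definition 1.*

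*Proof.* Otherwise, some sequence of realizations converges in measure to $\arctan x_1$, and a subsequence converges almost everywhere. By Fubini's theorem, it converges almost everywhere on some segment parallel to the first axis. Treat the other inputs as parameters.

By Theorem 6, $\arctan x=E(x,p')$ on some interval, for a restricted architecture $E$. Then
$$z=E(\sin z/\cos z,\,p')$$
on an interval. This contradicts Proposition 2 with one variable and $a_1=1$. ∎

The next corollary determines which of the basic elementary functions are responsible for fixed-size universality.

**Corollary 2.** *Let $\mathcal A\subset\{\exp,\log,\sin,\arcsin\}$ and $d\ge1$. There is a universal architecture with semialgebraic gates and gates from $\mathcal A$ if and only if $\mathcal A$ contains both $\sin$ and $\arcsin$.*

*Proof.* If both are present, use Theorem 1. If arcsin is absent, use Corollary 1. If the sine is absent, we argue as in [18, Theorem 5]. The realizations form a definable family, so the number of their sign changes along a coordinate segment is bounded independently of the parameters. They cannot approximate $\sin(Mx_1)$ uniformly when $M$ is large. ∎

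## 7. Example

Let us follow the construction for
$$F_\nu(x)=\sin\big((\nu^2+\nu)x+\sin(\nu^2x)\big).$$
The inner gate creates the phase $\theta_1=\nu^2z_0$, with speed $\nu^2$. The argument of the outer gate is then represented by
$$u=(\nu^2+\nu)z_0+\sin z_1,\qquad Xu=\nu^2+\nu+\nu^2\cos z_1\preceq\nu^2 .$$
We are in Case 3 of Proposition 4. The term $\sin z_1$ is bounded and goes into $\rho$. The remaining speed, divided by $\nu^2$, tends to $1$, so we subtract $\theta_1$. This leaves the slower phase $\theta_2=\nu z_0$. On the trace,
$$F_\nu=\sin(z_1+z_2+\sin z_1).$$
The right-hand side depends on the equidistributed variables $z_1$ and $z_2$. So $F_\nu$ has no continuous limit in measure.

The first chart of this example also shows what arcsin changes. With that gate, $z_1=\arcsin(\sin z_1)$ becomes available on $(0,1)$. The sequence $P=\nu(\nu^2z_0-z_1)$ then satisfies $XP=0$ and $|\partial_1P|\to\infty$, so Proposition 3 fails. On the trace, $P$ is a staircase that records the index of the current period. The constructions in [18, 21] use a staircase of this kind to look up the value of the target function.

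## 8. Conclusion

We have proved that the sine is not a superexpressive activation, which answers the question raised in [18]. The obstruction holds at every depth and for unbounded weights. It persists when exponentials, logarithms and semialgebraic operations are added, and when uniform convergence is weakened to convergence in measure. The single analytic function arctan witnesses it for all architectures.

Two matters are not settled here. The proof is not effective, so it gives no rate at which the size must grow as the error decreases. It also does not cover non-elementary activations such as the exact GELU, although the usual tanh form of GELU is covered.
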